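\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{expl}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Sph}{\mathbb S}
\newcommand{\E}{\mathbb E}
\newcommand{\mm}{\mathfrak m}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Modulation beyond the hemisphere]{Modulation Beyond the Hemisphere: Sharp Limits of the Curse of Dimensionality for Fr\'echet Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
One radial profile generates a rotationally symmetric density on each sphere $\Sph^m$, $m\ge2$. Pal proved that, for hemispherical support, the asymptotic modulation of the Fr\'echet mean increases strictly with $m$. We determine what remains of this theorem on larger supports. Our profiles are bounded near the antipode and have the pole as their unique \emph{global} Fr\'echet mean in every dimension.

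The hemisphere is the exact threshold: every larger cap carries a smooth non-smeary family whose modulation has a finite lower limit and an infinite upper limit. For each such cap we characterize the possible sequences of Hessian eigenvalues up to an error tending to zero. Square summability of the increments takes the place of monotonicity.

With unrestricted support, the modulation can be prescribed arbitrarily, within compact subsets of $(1,\infty)$, in dimensions $m_1<m_2<\cdots$ if and only if $\sum_j(m_{j+1}-m_j)^{-1}<\infty$. The set $S$ of dimensions with vanishing Hessian either contains every $m\ge2$ or satisfies the M\"untz condition $\sum_{m\in S}1/m<\infty$, and each such set occurs, with quartic smeariness. Finally, strict monotonicity does extend to all nonconstant nonincreasing profiles on the whole sphere.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

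\subsection{Fr\'echet means and variance modulation}

Let $X$ be a random point of the unit sphere $\Sph^m$, $m\ge2$, with geodesic distance $d$. Suppose that the north pole $N$ is the only minimizer of the Fr\'echet function $F(p):=\E[d^2(p,X)]$. Write $\hat\mu_n$ for a measurable sample Fr\'echet mean of $n$ independent copies of $X$. The \emph{variance modulation} \citep{Pennec,EHH} and its limit are
\[
\mm_n:=\frac{n\,\E[d^2(N,\hat\mu_n)]}{\E[d^2(N,X)]},\qquad \mm_\infty:=\lim_{n\to\infty}\mm_n .
\]
Their Euclidean counterparts equal one. If $X$ is rotationally symmetric about $N$, the Hessian of $F$ at $N$ has the form $2hI_m$, and $\mm_\infty=h^{-2}$ in the classical regime. This is the factor by which the tangent covariance must be inflated in a Wald-type test. If instead $F(p)-F(N)\sim c\,d^4(p,N)$ as $p\to N$, with $c>0$, the law is called \emph{smeary with exponent $4$}; see \citet{EH}.

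\subsection{Dimensionally comparable families beyond the hemisphere}

To compare dimensions, \citet[Definition 6.1]{PalA} uses one radial weight, supported in $[0,\pi/2]$, on all spheres at once. We remove the restriction on the support.

\begin{definition}[\textbf{Profiles}]\label{def:profile}
A \emph{profile} is a measurable function $w:[0,\pi]\to[0,\infty)$, bounded near $\pi$, with $0<\int_0^\pi w(R)\sin R\,dR<\infty$. For $m\ge2$, let $\mu^{(m)}$ be the law on $\Sph^m$ with density proportional to $w(d(N,\cdot))$. Let $F_m$ be its Fr\'echet function, and let $2h_mI_m$ be the Hessian of $F_m$ at $N$. We say that $w$
\begin{itemize}
\item[(i)] is \emph{centered} if $N$ is the unique global minimizer of $F_m$ for every $m\ge2$;
\item[(ii)] has \emph{radius at most $\rho$} if $w=0$ a.e.\ on $(\rho,\pi]$;
\item[(iii)] is \emph{smooth} if it is $C^\infty$, constant near $0$, and constant near $\pi$.
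\end{itemize}
For a centered profile we set $\mm^{(m)}_\infty:=h_m^{-2}\in(1,\infty]$.
\end{definition}

By Lemma~\ref{lem:hess}, $\mm_\infty^{(m)}$ is the limit of $\mm_n$ under $\mu^{(m)}$ whenever $h_m>0$.

The curse-of-dimensionality theorem of \citet[Theorem 6.3]{PalA} concerns profiles of radius at most $\pi/2$. It says that $\mm_\infty^{(m)}$ increases strictly to $(R_*\cot R_*)^{-2}$, where $R_*$ is the right endpoint of the support. We ask whether the radius $\pi/2$ can be increased and, if it cannot, which relations between different dimensions survive.

The requirement that $w$ be centered matters. Beyond the hemisphere, the Hessian describes only a local minimum. For example, a density supported in the southern hemisphere, as in \citet[Remark 5.8]{PalA}, has $F(-N)<F(N)$. Our examples must have a global minimum at $N$ in infinitely many dimensions simultaneously.

\subsection{Main results and contribution}

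Theorem~\ref{thm:class} describes, for each $\rho\in(\pi/2,\pi]$ and up to $o(1)$, all sequences $(h_m)$ that come from centered profiles of radius at most $\rho$. Apart from a restriction on the range, the only constraint is \emph{finite energy}: the increments must be square summable. In particular, neither monotonicity nor the existence of a limit extends to any cap larger than the hemisphere (Example~\ref{ex:osc}).

Theorem~\ref{thm:free} concerns exact values, with no restriction on the support. In finitely many dimensions, the modulations can be any numbers in $(1,\infty)$. Along $m_1<m_2<\cdots$, every sequence of values from a compact subset of $(1,\infty)$ can be prescribed if and only if $\sum_j(m_{j+1}-m_j)^{-1}<\infty$.

Theorem~\ref{thm:muntz} is a M\"untz--Sz\'asz theorem for smeariness. A proper subset $S$ of $\{2,3,\dots\}$ is the set of Hessian-degenerate dimensions of a centered profile if and only if $\sum_{m\in S}1/m<\infty$. Thus one smooth profile is smeary exactly when $m$ is a perfect square, whereas degeneracy in all prime dimensions forces degeneracy in all dimensions. The latter does happen, already for two antipodal caps with suitable constant densities (Proposition~\ref{prop:twocap}). We also obtain the exact answer for profiles that vanish near the antipode.

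Theorem~\ref{thm:unimodal} gives the positive counterpart: a shape condition can replace the support condition. Strict monotonicity holds for every nonconstant nonincreasing profile, including the untruncated von Mises--Fisher family.

The closest earlier constructions treat one dimension at a time. The smeary laws of \citet{EH} and \citet{Eltzner} have an atom at the mean, whose mass is tuned to the dimension. The smeary densities of \citet{Tran} and \citet{PalB} also depend on the dimension, and their means are shown to be local minimizers. For a fixed profile, we know of no earlier comparison of dimensions that goes beyond \citet[Theorem 6.3]{PalA}. Tools taken from these papers and from classical analysis are credited where they are used.

\subsection{Organization of the paper}

Section~\ref{scn:setup} expresses $h_m$ through the profile. Section~\ref{scn:global} develops the tools for global minimality. Sections~\ref{scn:class}, \ref{scn:free} and~\ref{scn:muntz} prove the three characterizations, and Section~\ref{scn:unimodal} treats nonincreasing profiles.

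\section{Setup and Hessian formulas}\label{scn:setup}

Let $q(R):=R\cot R$, with $q(0):=1$. This function decreases strictly on $[0,\pi)$ and vanishes at $\pi/2$. For a profile $w$, put
\[
Z_m:=\int_0^\pi w(R)\sin^{m-1}R\,dR,\qquad
\nu_m(dR):=\frac{w(R)\sin^{m-1}R}{Z_m}\,dR,\qquad
s_m:=\int q\,d\nu_m .
\]
Definition~\ref{def:profile} implies $\int_0^\pi Rw(R)\,dR<\infty$, so $s_m$ is finite. Fix a unit vector $e\perp N$ and set $p_t:=N\cos t+e\sin t$. By symmetry, $F_m$ is determined by its values at $p_t$, $0\le t\le\pi$.

The next lemma is standard. We include it to show that our examples satisfy the central limit and moment hypotheses of \citet{PalA}.

\begin{lemma}[\textbf{Hessian and asymptotic modulation}]\label{lem:hess}
For every profile and every $m\ge2$, we have $F_m(p_t)=F_m(N)+h_mt^2+o(t^2)$, where
\begin{equation}\label{eqn:h}
h_m=s_m+\frac{1-s_m}{m},\qquad
mZ_mh_m=\int_0^\pi w(R)\,\bigl(R\sin^{m-1}R\bigr)'\,dR .
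\end{equation}
Suppose that $N$ is the unique Fr\'echet mean of $\mu^{(m)}$ and that $h_m>0$. Then $\sqrt n\log_N\hat\mu_n$ has bounded third moments and converges in law to $\mathcal N(0,h_m^{-2}\Sigma)$, where $\Sigma:=\operatorname{Cov}(\log_NX)$. Consequently $\mm_n\to h_m^{-2}$.
\end{lemma}

\begin{proof}
At distance $r<\pi$ from $x$, the Hessian of $d^2(\cdot,x)$ has eigenvalue $2$ in the radial direction and $2q(r)$ in the other directions. For a.e.\ $x$, the function $t\mapsto d^2(p_t,x)$ is therefore smooth, with second derivative at most $C/d(-p_t,x)$ in absolute value. For small $t$ these bounds are uniformly integrable, because $m\ge2$ and the density is bounded near $-N$. We may thus differentiate twice under the integral, and averaging over directions gives the first formula in \eqref{eqn:h}. The second is a rearrangement, which appears in \citet{Tran}.

Under the additional hypotheses, compactness gives $F_m(p)-F_m(N)\ge c\,d^2(p,N)$ on $\Sph^m$. Consider the functions $d^2(p,\cdot)-d^2(N,\cdot)$ with $d(p,N)\le\delta$. They are bounded by $2\pi\delta$, and for $0<u<1$ they can be covered by $(C/u)^m$ uniform balls of radius $2\pi\delta u$. Let $\Delta_n(\delta)$ be the largest deviation of a sample average from its expectation over this class. The maximal inequality of \citet[Theorem 2.14.1]{vdVW} gives $\E\Delta_n(\delta)^4\le C\delta^4/n^2$.

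If $\delta/2<d(\hat\mu_n,N)\le\delta$, then $\Delta_n(\delta)\ge c\delta^2/4$. Markov's inequality and summation over dyadic $\delta$ yield $\mathbb P(\sqrt n\,d(\hat\mu_n,N)>u)\le Cu^{-4}$. This proves consistency and the moment bound. The loss is Lipschitz in $p$ and a.s.\ differentiable at $N$, and its expectation has a nondegenerate quadratic expansion. Hence \citet[Theorem 5.23]{vdV} gives the normal limit. Uniform integrability and $\operatorname{trace}\Sigma=\E[d^2(N,X)]$ give the last assertion.
\end{proof}

On $(0,\pi/2)$ we shall use the coordinate $y(R):=-\log\sin R\in(0,\infty)$. It turns the dimension into a Laplace variable: for bounded $k$ with compact support in $(0,\infty)$,
\begin{equation}\label{eqn:laplace}
\int_0^{\pi/2}k(y(R))\cos R\,\sin^{m-1}R\,dR=\widehat k(m),
\qquad \widehat k(z):=\int_{\mathbb R}k(y)e^{-zy}\,dy .
\end{equation}
Note also that $Z_m$, $Z_mh_m$ and $Z_mF_m$ are linear in $w$. In particular, a profile that is a nonnegative mixture of centered profiles is centered.

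\section{Global minimality in all dimensions}\label{scn:global}

This section gives two ways of placing mass in the southern hemisphere while keeping $N$ the global mean. Both pair a point with its antipode, with weights that do not depend on $m$.

\subsection{Antipodal rings}

\begin{lemma}[\textbf{A dimension-free criterion}]\label{lem:ring}
Let $w$ be a profile with $(\pi-R)w(\pi-R)\le Rw(R)$ for a.e.\ $R\in(0,\pi/2)$. Then $w$ is centered, and $h_m\ge1/m$ for all $m\ge2$.
\end{lemma}

\begin{proof}
Let $U_R$ be the uniform law on $\{x:d(N,x)=R\}$. By hypothesis, $\mu^{(m)}$ is a nonnegative mixture of the measures $U_R$ and $(\pi-R)U_R+RU_{\pi-R}$, with $0<R<\pi/2$. It suffices to show that each has unique mean $N$.

Let $X\sim U_R$, $0<t\le\pi$ and $r:=d(p_t,X)$. The function $\arccos^2$ is convex and strictly decreasing, so
\[
\E r^2\ge\arccos^2(\cos t\cos R)>R^2 .
\]
This settles $U_R$. Next, $-X\sim U_{\pi-R}$ lies at distance $\pi-r$ from $p_t$, and
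\[
(\pi-R)r^2+R(\pi-r)^2=\pi R(\pi-R)+\pi(r-R)^2 .
\]
The last term vanishes for $t=0$ and has positive expectation for $0<t\le\pi$. This settles the second measure. Finally,
\begin{equation}\label{eqn:fold}
Z_ms_m=\int_0^{\pi/2}\bigl[Rw(R)-(\pi-R)w(\pi-R)\bigr]\cot R\,\sin^{m-1}R\,dR\ge0,
\end{equation}
so $h_m\ge1/m$ by \eqref{eqn:h}.
\end{proof}

\subsection{Antipodal caps}

To reach $h_m=0$ we use caps. Let $\tau$ have density proportional to $(1-\tau^2)^{(m-1)/2}$ on $(-1,1)$, so that $\E\tau=0$ and $\E\tau^2=1/(m+2)$. For $0<R<\pi$ and $0\le t\le\pi$, define
\[
\xi:=\cos t\cos R+\tau\sin t\sin R,\qquad r:=\arccos\xi,\qquad
\Psi_m(t,R):=\E\Bigl[\frac{r}{\sin r}\Bigr].
\]
Then $\Psi_m\ge1$ and $\Psi_m(0,R)=R/\sin R$.

\begin{lemma}[\textbf{Radial derivative for a cap}]\label{lem:cap}
For $w=\one_{[0,R]}$, $0<R<\pi$, and $0<t<\pi$,
\[
Z_m\frac{d}{dt}F_m(p_t)=\frac{2\sin t}{m}\,\sin^mR\;\Psi_m(t,R).
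\]
In particular, $\one_{[0,R]}$ is centered.
\end{lemma}

\begin{proof}
The rotations carrying $N$ to $p_t$ are generated by the divergence-free field $K(x)=\langle x,N\rangle e-\langle x,e\rangle N$. Hence $\partial_td^2(p_t,x)=-\langle K(x),\nabla_xd^2(p_t,x)\rangle$ for a.e.\ $x$. At a boundary point $x=N\cos R+\Theta\sin R$ of the cap, the outward normal component of $K$ is $\Theta_1:=\langle\Theta,e\rangle$. The divergence theorem for Lipschitz fields gives
\[
Z_m\frac{d}{dt}F_m(p_t)=-\sin^{m-1}R\;\E\bigl[\Theta_1\arccos^2(\cos t\cos R+\Theta_1\sin t\sin R)\bigr],
\]
where $\Theta$ is uniform on $\Sph^{m-1}$. The density of $\Theta_1$ is proportional to $(1-\theta^2)^{(m-3)/2}$, so integration by parts gives $\E[\Theta_1f(\Theta_1)]=m^{-1}\E f'(\tau)$ for absolutely continuous $f$. It remains to use $(\arccos^2)'(\cos r)=-2r/\sin r$.
\end{proof}

\begin{lemma}[\textbf{Two estimates for $\Psi_m$}]\label{lem:psi}
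There is an absolute constant $C_0$ such that, for all $m\ge2$ and $0<t<\pi$,
\begin{align}
|\Psi_m(t,R)-\Psi_m(0,R)|&\le \frac{C_0\,t^2}{\sin^3R}, && 0<R<\pi,\label{eqn:upper}\\
(\pi-R)\Psi_m(t,R)-R\,\Psi_m(t,\pi-R)&\ge\frac{\sin^3(2R)}{2\pi^2(m+2)}\,t^2, && 0<R<\pi/2.\label{eqn:lower}
\end{align}
\end{lemma}

\begin{proof}
\textbf{Proof of \eqref{eqn:upper}.}
Cauchy--Schwarz gives $\xi^2\le\cos^2R+\tau^2\sin^2R$, that is, $\sin r\ge\sqrt{1-\tau^2}\,\sin R$. The expectation of $(1-\tau^2)^{-1/2}$ is largest for $m=2$, where it equals $4/\pi$. Hence $\Psi_m\le4/\sin R$, which proves \eqref{eqn:upper} for $t\ge\frac12\sin R$.

For $t\le\frac12\sin R$ we have $|r-R|\le t$, so $\sin r\ge\frac12\sin R$. Write $r/\sin r=\psi(\xi)$. Direct differentiation gives $|\psi'(\xi)|\le C\sin^{-3}r$ and $|\psi''(\xi)|\le C\sin^{-5}r$. Since $\partial_t^2\xi=-\xi$ and $(\partial_t\xi)^2\le1-\xi^2$, we obtain $|\partial_t^2\psi(\xi)|\le C'\sin^{-3}R$. The first derivative at $t=0$ is a multiple of $\tau$ and has mean zero. Taylor's formula completes the proof.

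\textbf{Proof of \eqref{eqn:lower}.}
Denote the left side by $D$. The symmetry of $\tau$ gives $\Psi_m(t,\pi-R)=\E[(\pi-r)/\sin r]$, and so
\[
D=\pi\,\E\Bigl[\frac{r-R}{\sin r}\Bigr].
\]
A change of variables shows that $r$ has density $f(r)\sin r$ on $(0,\pi)$, where $f$ is a constant multiple of $\max(Q,0)^{(m-1)/2}$ and
\[
Q(r):=\bigl(\cos(R-t)-\cos r\bigr)\bigl(\cos r-\cos(R+t)\bigr).
\]
Extend $f$ by zero outside $(0,\pi)$. We claim that
\begin{equation}\label{eqn:reflect}
f(R-u)\le\Bigl(1-\frac{u\sin 2R}{\pi}\Bigr)f(R+u),\qquad 0<u<\pi-R .
\end{equation}
The left side vanishes unless $u<R$ and $Q(R-u)>0$, so assume both. Writing $Q$ as a product of four sines and regrouping them gives
\[
Q(R\pm u)=(\cos u-\cos t)\bigl(\cos t-\cos(2R\pm u)\bigr).
\]
The two factors of $Q(R-u)$ have positive sum $\cos u-\cos(2R-u)$, so both are positive. Passing from $-u$ to $u$ increases the second factor by $2\sin2R\sin u$, to a value at most $2$. Therefore
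\[
0<Q(R-u)\le(1-\sin2R\sin u)\,Q(R+u).
\]
Now \eqref{eqn:reflect} follows from $(1-x)^{(m-1)/2}\le1-x/2$ on $[0,1]$ and $\sin u\ge2u/\pi$.

Using \eqref{eqn:reflect} twice, we find
\begin{align*}
D&=\pi\int_0^{\pi-R}u\bigl(f(R+u)-f(R-u)\bigr)\,du
\ge\sin2R\int_0^{\pi-R}u^2f(R+u)\,du\\
&\ge\frac{\sin2R}{2}\int_0^\pi(r-R)^2f(r)\,dr\ge\frac{\sin 2R}{2}\,\E(r-R)^2 .
\end{align*}
Finally, $|r-R|\ge|\xi-\cos R|$, and
\[
\E(\xi-\cos R)^2=\cos^2R\,(1-\cos t)^2+\frac{\sin^2R\,\sin^2t}{m+2}
\ge\frac{\sin^2(2R)}{4(m+2)}\cdot2(1-\cos t)\ge\frac{t^2\sin^2(2R)}{\pi^2(m+2)} .\qedhere
\]
\end{proof}

\begin{proposition}[\textbf{One profile that is smeary in every dimension}]\label{prop:twocap}
For $0<R<\pi/2$, the profile
\[
W_R:=(\pi-R)\,\one_{[0,R]}+R\,\one_{[\pi-R,\pi]}
\]
is centered, and $\mu^{(m)}$ is smeary with exponent $4$ for every $m\ge2$.
\end{proposition}

\begin{proof}
Almost everywhere, $W_R=(\pi-R)\one_{[0,R]}-R\one_{[0,\pi-R]}+R$. Formula \eqref{eqn:h} gives $h_m=0$. A constant density has a constant Fr\'echet function, so Lemma~\ref{lem:cap} and \eqref{eqn:lower} give
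\begin{equation}\label{eqn:cubic}
\frac{d}{dt}F_m(p_t)\ge c\,t^2\sin t,\qquad 0<t<\pi,
\end{equation}
with $c>0$ depending on $m$ and $R$. Thus $W_R$ is centered. After subtracting a constant, the density vanishes near $-N$, so $F_m$ is smooth near $N$. The function $t\mapsto F_m(p_t)$ is even and has no quadratic term. Its quartic coefficient is positive by \eqref{eqn:cubic}.
\end{proof}

\section{Classification of the dependence on dimension}\label{scn:class}

\subsection{Finite energy}

We begin with the constraint that replaces monotonicity. The covariance identity in its proof is the one used by \citet{PalA}. On a hemisphere the covariance has a sign. In general only its size can be controlled.

\begin{proposition}[\textbf{Energy inequality}]\label{prop:energy}
For every profile, $h_m-s_m\to0$ and
\[
\sum_{m\ge4}(s_{m+1}-s_m)^2\le\pi^2\,(Z_2/Z_3)^3 .
\]
Consequently, if $m_1<m_2<\cdots$ and $\liminf_j|h_{m_{j+1}}-h_{m_j}|>0$, then $\sum_j(m_{j+1}-m_j)^{-1}<\infty$.
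\end{proposition}

\begin{proof}
Put $c_m:=Z_{m+1}/Z_m\in(0,1]$. Since $\nu_{m+1}(dR)=c_m^{-1}\sin R\,\nu_m(dR)$,
\[
s_{m+1}-s_m=\frac{\operatorname{Cov}_{\nu_m}(q,\sin)}{c_m},\qquad
c_{m+1}-c_m=\frac{\operatorname{Var}_{\nu_m}(\sin)}{c_m}\ge0 .
\]
For $m\ge4$, the bound $|q|\le\pi/\sin R$ gives $\int q^2d\nu_m\le\pi^2Z_{m-2}/Z_m\le\pi^2c_2^{-2}$. In particular $s_m$ is bounded, so $h_m-s_m\to0$. By Cauchy--Schwarz,
\[
(s_{m+1}-s_m)^2\le\pi^2c_2^{-3}(c_{m+1}-c_m),
\]
and the right side telescopes. The last assertion follows by summing
\[
\frac{(s_{m_{j+1}}-s_{m_j})^2}{m_{j+1}-m_j}\le\sum_{m_j\le m<m_{j+1}}(s_{m+1}-s_m)^2 .\qedhere
\]
\end{proof}

\subsection{Attainable sequences}

For the converse we need an exponential sum whose $j$th term dominates in dimension $m_j$. This is the maximal-term device from the theory of gap series, where the same gap condition occurs; see \citet{ErdosMacintyre}.

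\begin{lemma}[\textbf{Dominant terms}]\label{lem:dom}
Let $2\le m_1<m_2<\cdots$ and $1\le K_1\le K_2\le\cdots$, and assume that
\[
L:=2\sum_j\frac{K_j}{m_{j+1}-m_j}<\infty .
\]
Then there are $y_j\in[0,L]$ and $\alpha_j>0$, with $\sum_j\alpha_j<\infty$, such that $T_j(m):=\alpha_je^{-my_j}$ satisfies
\[
\sum_{i>j}T_i(m)\le2e^{-K_j}T_j(m)\quad(m\le m_j),\qquad
\sum_{i<j}T_i(m)\le2e^{-K_{j-1}}T_j(m)\quad(m\ge m_j,\ j\ge2).
\]
\end{lemma}

\begin{proof}
Set $y_j:=2\sum_{i\ge j}K_i/(m_{i+1}-m_i)$ and $\alpha_1:=1$. Choose the other $\alpha_j$ recursively so that
\[
\frac{T_{j+1}(m)}{T_j(m)}=\exp\Bigl(K_j\,\frac{2m-m_j-m_{j+1}}{m_{j+1}-m_j}\Bigr)\qquad(m\in\mathbb R).
\]
This ratio is at most $e^{-K_j}$ for $m\le m_j$ and at least $e^{K_j}$ for $m\ge m_{j+1}$. Both inequalities follow by summing geometric series, since $(1-e^{-1})^{-1}<2$. The first, with $m=0$, gives $\sum_j\alpha_j<\infty$.
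\end{proof}

\begin{theorem}[\textbf{All Hessian sequences, up to a vanishing error}]\label{thm:class}
Let $\pi/2<\rho\le\pi$, and let $(a_m)_{m\ge2}$ be a sequence in $[0,1]$. The following are equivalent.
\begin{enumerate}
\item Some centered profile of radius at most $\rho$ satisfies $h_m-a_m\to0$.
\item Some smooth centered profile of radius less than $\rho$ satisfies $h_m-a_m\to0$ and $h_m\ge1/m$ for all $m\ge2$.
\item Either $a_m$ converges to a limit less than $1$, or
\[
\limsup_{m\to\infty}a_m<q(\pi-\rho)
\]
and there is a real sequence $(e_m)$ with $a_m-e_m\to0$ and $\sum_m(e_{m+1}-e_m)^2<\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (2) implies (1).

\textbf{Proof that (1) implies (3).}
Define $R_*\in(0,\pi/2]$ by letting $\sin R_*$ be the essential supremum of $\sin R$ under $\nu_2$. For $0<x<x'<\sin R_*$,
\[
\nu_m\{\sin R\le x\}\le\frac{(x/x')^{m-2}}{\nu_2\{\sin R>x'\}}\longrightarrow0 .
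\]
If $w$ has radius at most $\pi/2$, it follows that $s_m\to q(R_*)<1$, which is the first alternative. Otherwise $w$ charges $(\pi/2,\rho)$, so $R_*>\pi-\rho$. Since $q$ is decreasing and at most $1$, we get $\limsup s_m\le q(R_*)<q(\pi-\rho)$. By Proposition~\ref{prop:energy} we may take $e_m:=s_m$.

\textbf{Proof that (3) implies (2).}
In the first alternative, write the limit as $q(R_*)$ with $R_*\in(0,\pi/2]$. Any smooth profile with support $[R_*/2,R_*]$ will do, by Lemma~\ref{lem:ring} and the preceding paragraph.

In the second alternative, choose $\pi-\rho<R_-<R_+<\pi/2$ with $q(R_+)\ge\limsup a_m$. Truncating $e_m$ to $[0,q(R_+)]$ preserves both of its properties, so we assume that it lies in this interval.

\emph{Step 1: blocks on which $e_m$ is almost constant.}
Put $\epsilon_m:=(e_{m+1}-e_m)^2+m^{-2}$, and choose $1\le\lambda_m\uparrow\infty$ with $\sum\lambda_m\epsilon_m<\infty$. Let $m_1:=2$, and let $m_{j+1}$ be the least integer $l>m_j$ with
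\[
(l-m_j)\sum_{m_j\le m<l}\lambda_m\epsilon_m\ge1 .
\]
Then $\sum_j(m_{j+1}-m_j)^{-1}\le\sum_m\lambda_m\epsilon_m<\infty$. For $m_j\le l<m_{j+1}$, minimality and Cauchy--Schwarz give $(e_l-e_{m_j})^2\le1/\lambda_{m_j}$. Since also $e_{m+1}-e_m\to0$,
\begin{equation}\label{eqn:blocks}
\max_{m_j\le m\le m_{j+1}}|e_m-e_{m_j}|\longrightarrow0 .
\end{equation}
Choose $1\le K_j\uparrow\infty$ with $\sum_jK_j/(m_{j+1}-m_j)<\infty$. After we discard finitely many $j$, the number $L$ of Lemma~\ref{lem:dom} is less than the length of the interval $y([R_-,R_+])$. Take $y_j$, $\alpha_j$ and $T_j$ from that lemma.

\emph{Step 2: the profile.}
Choose a nonzero $\gamma\in C_c^\infty(\mathbb R)$, $\gamma\ge0$, such that every translate $\gamma(\cdot-y_j)$ is supported in $y([R_-,R_+])$. On $(0,\pi/2)$ set
\[
u(R):=\cos R\sum_j\alpha_j\,\gamma(y(R)-y_j),\qquad
v(R):=\cos R\sum_je_{m_j}\alpha_j\,\gamma(y(R)-y_j).
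\]
These functions are $C^\infty$, are supported in $[R_-,R_+]$, and satisfy $0\le v\le qu$. For $0<R<\pi/2$ define
\begin{equation}\label{eqn:uv}
w(R):=\frac{(\pi-R)u(R)+v(R)\tan R}{\pi},\qquad
w(\pi-R):=\frac{Ru(R)-v(R)\tan R}{\pi},
\end{equation}
and let $w$ vanish at $0,\pi/2,\pi$. This is a smooth profile of radius at most $\pi-R_-<\rho$, and
\[
w(R)+w(\pi-R)=u(R),\qquad Rw(R)-(\pi-R)w(\pi-R)=v(R)\tan R\ge0 .
\]
By Lemma~\ref{lem:ring}, $w$ is centered and $h_m\ge1/m$. By \eqref{eqn:fold} and \eqref{eqn:laplace}, in which the factor $\widehat\gamma(m)$ cancels,
\[
s_m=\frac{\int_0^{\pi/2}v(R)\sin^{m-1}R\,dR}{\int_0^{\pi/2}u(R)\sin^{m-1}R\,dR}
=\frac{\sum_ie_{m_i}T_i(m)}{\sum_iT_i(m)} .
\]
For $m_j\le m\le m_{j+1}$ and $j\ge2$, the indices other than $j$ and $j+1$ carry a fraction at most $2e^{-K_{j-1}}$ of the weight. Together with \eqref{eqn:blocks}, this gives $s_m-e_m\to0$, and hence $h_m-a_m\to0$.
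\end{proof}

\begin{expl}[\textbf{Sharpness of the hemisphere, and the fastest oscillation}]\label{ex:osc}
Fix $\rho\in(\pi/2,\pi]$, and let $0<b\le a$, $a+b<q(\pi-\rho)$ and $0<\beta<1$. A centered profile of radius at most $\rho$ with
\[
h_m=a+b\sin(m^\beta)+o(1)
\]
exists if and only if $\beta<1/2$. For $\beta<1/2$ the increments of $\sin(m^\beta)$ are square summable, and Theorem~\ref{thm:class} applies. For $\beta\ge1/2$, the integers $m_j$ nearest to $(\pi j+\pi/2)^{1/\beta}$ have gaps $O(j)$, contradicting Proposition~\ref{prop:energy}.

Taking $a=b$ and $\beta=1/4$, we find in every cap larger than the hemisphere a smooth family, non-smeary in all dimensions, with
\[
\liminf_{m\to\infty}\mm^{(m)}_\infty=(2a)^{-2},\qquad \limsup_{m\to\infty}\mm^{(m)}_\infty=\infty .
\]
\end{expl}

\begin{remark}[\textbf{Eventually decreasing modulation}]
The direction of the curse can also be reversed in any such cap. Write $y([R_-,R_+])=[y_0,y_0+L]$, and use \eqref{eqn:uv} with
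\[
u=\one_{[R_-,R_+]}\cos R,\qquad v=q(R_+)\Bigl(1-\sqrt{(y(R)-y_0)/L}\Bigr)u .
\]
The resulting profile is centered by Lemma~\ref{lem:ring}. Up to an exponentially small error, $s_m=q(R_+)\bigl(1-\sqrt{\pi/(4Lm)}\bigr)$. Hence $h_{m+1}-h_m\sim cm^{-3/2}$ with $c>0$, and $\mm^{(m)}_\infty$ is strictly decreasing for large $m$.
\end{remark}

\section{Prescribing the modulation exactly}\label{scn:free}

We now ask in how many dimensions the modulation can be chosen independently, with no error term. The profiles constructed here have positive density near the antipode.

\begin{definition}[\textbf{Free sets of dimensions}]
A nonempty set $S\subset\{2,3,\dots\}$ is \emph{free} if, for every family $(L_m)_{m\in S}$ with $1<\inf L_m\le\sup L_m<\infty$, some centered profile satisfies $\mm^{(m)}_\infty=L_m$ for all $m\in S$.
\end{definition}

\begin{theorem}[\textbf{Characterization of free sets}]\label{thm:free}
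Every finite nonempty set of dimensions is free. An infinite set $\{m_1<m_2<\cdots\}$ is free if and only if
\[
\sum_j\frac1{m_{j+1}-m_j}<\infty .
\]
The interpolating profile can be chosen smooth, with $h_m>0$ for all $m\ge2$.
\end{theorem}

\begin{proof}
Necessity follows from Proposition~\ref{prop:energy}, by prescribing two different values alternately. A finite set lies in an infinite set that satisfies the gap condition, so it remains to treat such sets.

Choose $\sigma>0$ such that $a_j:=L_{m_j}^{-1/2}\in[\sigma,1-\sigma]$ for all $j$. Apply Lemma~\ref{lem:dom} with $K_j\equiv K$, where $8e^{-K}\le\sigma/8$. Choose a nonzero $\gamma\in C_c^\infty((0,\infty))$, $\gamma\ge0$, supported so far to the right that $y(R)\ge\min\supp\gamma$ implies $q(R)\ge(1+\sigma/2)^{-1}$. Set
\[
\phi_j(R):=\alpha_j\,\gamma(y(R)-y_j)\,\frac{\cos R}{R}.
\]
For parameters $\chi_j\in(0,1)$, define
\[
w:=\sum_j\int_0^{\pi/2}\phi_j(R)\Bigl(\chi_j\one_{[0,R]}+\frac{1-\chi_j}{\pi}\,W_R\Bigr)\,dR .
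\]
All $\phi_j$ are supported in one compact subset of $(0,\pi/2)$, and $\sum\alpha_j<\infty$, so $w$ is smooth. It is centered by Lemma~\ref{lem:cap} and Proposition~\ref{prop:twocap}.

Put $V_m(R):=\int_0^R\sin^{m-1}r\,dr$. The profile in parentheses has $Z_m=V_m(R)$, whatever the value of $\chi_j$, and it has $mZ_mh_m=\chi_jR\sin^{m-1}R$. By linearity and \eqref{eqn:laplace}, the profile $w$ satisfies
\[
h_m=\frac1{\theta_m}\,\frac{\sum_j\chi_jT_j(m)}{\sum_jT_j(m)}>0,\qquad
\theta_m:=\frac{\sum_j\int\phi_j(R)\,mV_m(R)\,dR}{\sum_j\int\phi_j(R)\,R\sin^{m-1}R\,dR}.
\]
The ratio $R\sin^{m-1}R/(mV_m(R))$ is the value of $h_m$ for $\one_{[0,R]}$, so it lies in $[q(R),1]$. Thus $\theta_m\in[1,1+\sigma/2]$, and $\theta_m$ does not depend on $\chi$.

We must solve $M\chi=b$, where
\[
M_{ij}:=\frac{T_j(m_i)}{\sum_lT_l(m_i)},\qquad b_i:=\theta_{m_i}a_i\in[\sigma,1-\sigma/2].
\]
Lemma~\ref{lem:dom} gives $\|M-I\|\le8e^{-K}\le\sigma/8$ as an operator on $\ell^\infty$. Hence $M$ is invertible and $\|M^{-1}b-b\|_\infty\le\sigma/4$. All entries of $\chi:=M^{-1}b$ therefore lie in $(0,1)$, as required.
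\end{proof}

\section{A M\"untz--Sz\'asz theorem for smeary dimensions}\label{scn:muntz}

For a profile $w$, let
\[
\mathcal D(w):=\{m\ge2:h_m=0\}.
\]
These are the dimensions in which the Hessian correction of the covariance is undefined. Call $S\subset\{2,3,\dots\}$ a \emph{M\"untz set} if $\sum_{m\in S}1/m<\infty$.

\subsection{Laplace transforms with prescribed zeros}

For a M\"untz set $S$ and $l\in S$, define the entire functions
\[
P(z):=\prod_{m\in S}\Bigl(1-\frac{z^2}{m^2}\Bigr)\Bigl(\frac{\sinh(2z/m)}{2z/m}\Bigr)^2,
\qquad P_l(z):=\frac{P(z)}{1-z^2/l^2}.
\]
The positive real zeros of $P$ are exactly the elements of $S$. Products of this kind are classical in M\"untz approximation; see \citet{LK}. We prove the two properties that we need.

\begin{lemma}[\textbf{Compactly supported interpolating functions}]\label{lem:entire}
Let $S$ be a M\"untz set, let $\ell(S):=8\sum_{m\in S}1/m$, and let $\gamma\in C_c^\infty(\mathbb R)$ be real.
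\begin{enumerate}
\item Each of $P^2\widehat\gamma$ and $P_l^2\widehat\gamma$, $l\in S$, equals $\widehat k$ for a real $k\in C_c^\infty(\mathbb R)$ supported within distance $\ell(S)$ of $\supp\gamma$. For each $j\ge0$, the norm $\|k^{(j)}\|_\infty$ has a bound depending only on $j$ and $\gamma$.
\item There are $\varepsilon_l\to0$ such that $|P_l(l)|\ge e^{-l\varepsilon_l}$ for $l\in S$. The same $\varepsilon_l$ work when $S$ is replaced by any subset containing $l$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Proof of (1).}
Multiplying a transform by $\sinh(2z/m)/(2z/m)$ corresponds to convolution with the uniform law on $[-2/m,2/m]$. Multiplying by $1-z^2/m^2$ corresponds to a differential operator. Every finite partial product therefore gives a smooth function with the stated support. On the imaginary axis each factor of $P$ or $P_l$ has modulus at most one, because for real $x$
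\[
(1+x^2)\frac{\sin^22x}{4x^2}=\frac{\sin^2x}{x^2}\cos^2x+\sin^2x\cos^2x\le1 .
\]
By Fourier inversion and dominated convergence, these functions converge uniformly with all their derivatives. The limit $k$ satisfies $\|k^{(j)}\|_\infty\le(2\pi)^{-1}\int|x|^j|\widehat\gamma(ix)|\,dx$. The supports lie in a fixed compact set, so the transforms converge at every $z$.

\textbf{Proof of (2).}
The hyperbolic factors are at least one on the real axis. Let $p$ be the number of $m\in S\setminus\{l\}$ with $m<2l$. A M\"untz set has density zero, so $p=o(l)$. For these $m$ we have $|1-l^2/m^2|\ge|m-l|/(2l)$, and the $j$th smallest value of $|m-l|$ is at least $j/2$. Their product is therefore at least
\[
\frac{p!}{(4l)^p}\ge\Bigl(\frac{p}{12\,l}\Bigr)^p=e^{-o(l)} .
\]
For $m\ge2l$ we have $1-l^2/m^2\ge e^{-l/m}$, and the product of these bounds over $m\in S$ is again $e^{-o(l)}$. Each individual lower bound is at most one, so the estimate persists for subsets.
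\end{proof}

\subsection{The characterization}

\begin{theorem}[\textbf{Sets of smeary dimensions}]\label{thm:muntz}
Let $S\subset\{2,3,\dots\}$.
\begin{enumerate}
\item There is a centered profile with $\mathcal D(w)=S$ if and only if $S$ is a M\"untz set or $S=\{2,3,\dots\}$.
\item There is a centered profile of radius less than $\pi$ with $\mathcal D(w)=S$ if and only if $S$ is a M\"untz set containing neither $2$ nor $3$.
\item If $S$ is a M\"untz set and $\pi/2<\rho<\pi$, then for every sufficiently large $m_0$ there is a centered profile of radius at most $\rho$ with $\mathcal D(w)=S\cap[m_0,\infty)$.
\end{enumerate}
In each case $w$ can be chosen smooth, with $\mu^{(m)}$ smeary with exponent $4$ for every $m\in\mathcal D(w)$.
\end{theorem}

\begin{proof}
\textbf{Necessity.}
We follow the complex-analytic proof of the M\"untz--Sz\'asz theorem \citep[Chapter 15]{Rudin}. The function
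\[
A(z):=\int_0^\pi w(R)\bigl(\sin R+(z-1)R\cos R\bigr)(\sin R)^{z-2}\,dR
\]
is continuous for $\operatorname{Re}z\ge2$ and holomorphic for $\operatorname{Re}z>2$, and $A(z)/z$ is bounded there. By \eqref{eqn:h}, $A(m)=mZ_mh_m$. If $A\equiv0$, every $m\ge2$ belongs to $\mathcal D(w)$. Otherwise the Blaschke condition for the zeros of a bounded holomorphic function gives
\[
\sum_{m\in\mathcal D(w)}\frac{m-2}{1+(m-2)^2}<\infty,
\]
so $\mathcal D(w)$ is a M\"untz set.

Now suppose that $w$ vanishes near $\pi$. Folding at $\pi/2$ and using Fubini's theorem, we get
\[
A(m)=(m-1)\int_0^{\pi/2}G(R)\sin^{m-2}R\,\cos R\,dR,
\]
where
\[
G(R):=Rw(R)-(\pi-R)w(\pi-R)+\int_R^{\pi-R}w(r)\,dr .
\]
If all $A(m)$ vanished, the Weierstrass theorem in the variable $\sin R$ would give $G=0$ a.e. But $G(R)>0$ for a.e.\ small $R$. Hence $\mathcal D(w)$ is a M\"untz set.

To exclude $m=2,3$, we use the following result of \citet{Tran}; see also \citet[Theorem 5.1(i)]{PalB}. If a density on $\Sph^2$ or $\Sph^3$ is rotationally symmetric about $N$ and vanishes near $-N$, then the quartic Taylor coefficient of its Fr\'echet function at $N$ is negative. In these dimensions, $h_m=0$ would make $N$ a strict local maximum.

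\textbf{Sufficiency.}
For $\omega\in C_c^\infty((0,\pi))$, put
\[
J_m[\omega](t):=\int_0^\pi\omega(R)\sin^mR\;\Psi_m(t,R)\,dR .
\]
If $w(r)=w(\pi)+\int_r^\pi\omega(R)\,dR$ is a profile, then Lemma~\ref{lem:cap} and \eqref{eqn:h} give
\begin{equation}\label{eqn:J}
Z_m\frac{d}{dt}F_m(p_t)=\frac{2\sin t}{m}J_m[\omega](t),\qquad mZ_mh_m=J_m[\omega](0).
\end{equation}
We shall take $\omega=\omega_1+\omega_2+\omega_3$. The first term produces quartic growth without changing any Hessian. The second removes the mass near the antipode. The third places the zeros of $(h_m)$. In cases (1) and (2), set $\rho:=\pi$. In case (3), write $S$ for $S\cap[m_0,\infty)$, where $m_0\ge4$ will be chosen last.

\emph{Step 1: quartic growth.}
Choose $\phi\in C_c^\infty((\pi-\rho,\pi/2))$ with $\phi\ge0$ and $\int R\phi(R)\,dR=1/2$. For $0<R\le\pi/2$ set
\[
\omega_1(R):=(\pi-R)\phi(R),\qquad\omega_1(\pi-R):=-R\phi(R).
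\]
Fix $x_0$ with $\sin\rho<x_0<\min_{\supp\phi}\sin R$. Since the last inequality is strict, the factor $1/(m+2)$ in \eqref{eqn:lower} can be absorbed. There is thus $c_1>0$ such that
\begin{equation}\label{eqn:J1}
J_m[\omega_1](0)=0,\qquad J_m[\omega_1](t)\ge c_1x_0^mt^2\qquad(m\ge2,\ 0<t<\pi).
\end{equation}
The choice $w(\pi)=1$ and $\omega=\omega_1$ gives a smooth profile $w\ge1/2$ with $h_m=0$ and \eqref{eqn:cubic} for every $m$. As in Proposition~\ref{prop:twocap}, this settles $S=\{2,3,\dots\}$. From now on $S$ is a M\"untz set.

\emph{Step 2: fixing the constants.}
Choose a nonzero $\gamma\in C_c^\infty(\mathbb R)$, $\gamma\ge0$, and a compact interval
\[
Y\subset(-\log x_0,\,-\log\sin\rho)
\]
containing all points within distance $\ell(S)$ of $\supp\gamma$. This is possible in cases (1) and (2), where the right endpoint is $+\infty$. In case (3), fix $\gamma$ and $Y$ with $\supp\gamma$ in the interior of $Y$; the requirement then holds for all large $m_0$. With $x_1:=e^{-\max Y}\in(\sin\rho,x_0)$, we have $\widehat\gamma(l)\ge x_1^l\int\gamma$.

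Let $k$ be any of the functions in Lemma~\ref{lem:entire}(1). It is supported in $Y$, and
\begin{equation}\label{eqn:C1}
\int_0^{\pi/2}\frac{|k(y(R))|\cos R}{R\sin^3R}\,dR\le C_1,
\end{equation}
where $C_1$ depends only on $\gamma$ and $Y$. Fix $\eta>0$ with $2C_1\eta\le\min\{1/4,\,c_1/(4C_0)\}$. None of these constants depends on $m_0$.

\emph{Step 3: removing the antipode.}
In case (1), take $w(\pi):=1$ and $\omega_2:=0$. In cases (2) and (3), take $w(\pi):=0$ and a number $\delta\in(\sin\rho,x_1)$. Let $\omega_2\in C_c^\infty((\pi/2,\rho))$ be nonnegative, have integral one, and be supported where $\sin R\le\delta$. In all cases, put
\[
\beta_l:=\frac{J_l[\omega_2](0)}{\widehat\gamma(l)P_l(l)^2}\ge0\qquad(l\in S).
\]
We claim that we can arrange
\begin{equation}\label{eqn:small}
\sum_{l\in S}l^2\beta_l\le\frac\eta2,\qquad
\bigl|J_m[\omega_2](t)-J_m[\omega_2](0)\bigr|\le\frac{c_1}{4}x_0^mt^2\quad(m\in S,\ 0<t<\pi).
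\end{equation}
There is nothing to prove in case (1). In the other cases every element of $S$ is at least $4$. Lemma~\ref{lem:entire}(2) gives $\beta_l\le C\delta^{l-1}x_1^{-l}e^{2l\varepsilon_l}$. By \eqref{eqn:upper}, the difference in \eqref{eqn:small} is at most $C_0\delta^{m-3}t^2$. In case (2), both requirements therefore hold for small $\delta$. In case (3), keep $\delta$ fixed. Since $\delta<x_1<x_0$, both hold for all large $m_0$.

\emph{Step 4: placing the zeros.}
By Lemma~\ref{lem:entire}(1) and \eqref{eqn:small}, there is a smooth $k$, supported in $Y$, with
\[
\widehat k=\widehat\gamma\cdot\Bigl(\eta P^2-\sum_{l\in S}\beta_lP_l^2\Bigr).
\]
Set $\omega_3(R):=k(y(R))\cos R/R$ on $(0,\pi/2)$, and $\omega_3:=0$ elsewhere. Then $J_m[\omega_3](0)=\widehat k(m)$ by \eqref{eqn:laplace}, and $\int|\omega_3|\sin^{-3}R\,dR\le2C_1\eta$ by \eqref{eqn:C1}. On the support of $\omega_3$ we have $\sin R\le x_0$. The choice of $\eta$ and \eqref{eqn:upper} now give
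\begin{equation}\label{eqn:J3}
\int|\omega_3|\,dR\le\frac14,\qquad
\bigl|J_m[\omega_3](t)-\widehat k(m)\bigr|\le\frac{c_1}{4}x_0^mt^2\quad(m\ge2).
\end{equation}

\emph{Step 5: verification.}
Let $\omega:=\omega_1+\omega_2+\omega_3$, $w(r):=w(\pi)+\int_r^\pi\omega$ and $r_1:=\max\supp\omega_1$. The function $w(\pi)+\int_r^\pi\omega_2$ is nonnegative and equals one for $r\le r_1$. The function $\int_r^\pi(\omega_1+\omega_3)$ is at least $-3/4$ and vanishes for $r\ge r_1$. Hence $w$ is a smooth profile, and it has the required radius.

Let $m\notin S$. For $l\in S$ we have $|1-m^2/l^2|\ge1/l$, so $P_l(m)^2\le l^2P(m)^2$. By \eqref{eqn:small},
\[
\widehat k(m)\ge\frac\eta2\,\widehat\gamma(m)P(m)^2>0 .
\]
Since $J_m[\omega_2]\ge0$, the bounds \eqref{eqn:J1} and \eqref{eqn:J3} give $J_m[\omega](t)\ge\widehat k(m)>0$ on $[0,\pi)$. By \eqref{eqn:J}, $h_m>0$ and $N$ is the unique mean.

Let $m\in S$. Then $P(m)=0$, and $P_l(m)=0$ for $l\ne m$. Thus $\widehat k(m)=-J_m[\omega_2](0)$, and $h_m=0$. Combining \eqref{eqn:J1}, \eqref{eqn:small} and \eqref{eqn:J3}, we obtain
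\[
J_m[\omega](t)\ge\frac{c_1}{2}x_0^mt^2,\qquad 0<t<\pi .
\]
So \eqref{eqn:cubic} holds. As in Proposition~\ref{prop:twocap}, $N$ is the unique mean and $\mu^{(m)}$ is smeary with exponent $4$.
\end{proof}

\begin{remark}[\textbf{Relation with earlier smeary constructions}]
Cutting a small hole around the antipode of a smeary law and then restoring the vanishing Hessian is an idea of \citet{Eltzner}. There, in one dimension $m\ge5$, it suffices to adjust the mass of an atom. Step~4 performs the adjustment in all dimensions of $S$ at once, and \eqref{eqn:lower} keeps the minimum global in every dimension.

The deletion of small dimensions in part (3) cannot be avoided in general, by part (2) and the support thresholds of \citet[Theorem 5.1(ii)]{PalB}. We do not determine exactly which finite initial parts are possible for a given $\rho<\pi$.
\end{remark}

\section{Curse of dimensionality for nonincreasing profiles}\label{scn:unimodal}

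The profiles of Example~\ref{ex:osc} consist of two belts. For profiles that decrease away from the mean, no support restriction is needed.

\begin{theorem}[\textbf{Dimension monotonicity on the whole sphere}]\label{thm:unimodal}
Let $w$ be a profile that is nonincreasing on $(0,\pi)$ and not a.e.\ constant. Then $w$ is centered, and
\[
\mm^{(m)}_\infty<\mm^{(m+1)}_\infty<\infty\qquad(m\ge2).
\]
\end{theorem}

\begin{proof}
Write $w=\int\one_{[0,R]}\,\sigma(dR)$ a.e., where $\sigma$ is a positive measure on $(0,\pi]$ that charges $(0,\pi)$. Lemma~\ref{lem:cap} shows that $w$ is centered. This part is known; see \citet{MH}.

Fix $m\ge2$. With $V_m(R)=\int_0^R\sin^{m-1}r\,dr$, define
\[
a(R):=\frac{R\sin^{m-1}R}{mV_m(R)},\qquad
b(R):=\frac{(m+1)V_{m+1}(R)}{mV_m(R)},\qquad
\Pi(dR):=\frac{V_m(R)}{Z_m}\,\sigma(dR).
\]
Then $\Pi$ is a probability measure, and \eqref{eqn:h} gives
\[
h_m=\int a\,d\Pi>0,\qquad h_{m+1}=\frac{\int a(R)\sin R\,\Pi(dR)}{\int b\,d\Pi}.
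\]
The function $a$ is nonnegative. It is also decreasing, being the average over $[0,R]$, with weight $\sin^{m-1}$, of the decreasing function $(1+(m-1)q)/m$.

Put $g(R):=\sin(\min\{R,\pi/2\})$. We claim that $b>g$ on $(0,\pi]$. On $[0,\pi/2]$, the function $(m+1)V_{m+1}-mV_m\sin R$ starts at zero and has derivative
\[
\sin^mR-mV_m(R)\cos R=m\int_0^R(\cos r-\cos R)\sin^{m-1}r\,dr>0\qquad(R>0).
\]
On $[\pi/2,\pi]$, the function $(m+1)V_{m+1}-mV_m$ has derivative $((m+1)\sin R-m)\sin^{m-1}R$, so it first increases and then decreases. It is positive at $\pi/2$ and twice as large at $\pi$. This proves the claim.

The function $g$ is nondecreasing and $\sin R\le g(R)$. Chebyshev's covariance inequality therefore yields
\[
\int a(R)\sin R\,\Pi(dR)\le\int ag\,d\Pi\le\int a\,d\Pi\int g\,d\Pi<h_m\int b\,d\Pi .
\]
Thus $h_{m+1}<h_m$.
\end{proof}

\begin{remark}[\textbf{Exponential growth beyond the hemisphere}]
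For hemispherical support, Lemma~\ref{lem:ring} gives $\mm^{(m)}_\infty\le m^2$. This bound also ends at the hemisphere. For the uniform law on a cap of radius $\rho\in(\pi/2,\pi)$, we have $h_m=\rho\sin^{m-1}\rho/(mV_m(\rho))$ and $V_m(\rho)\sim\sqrt{2\pi/m}$. Hence
\[
\mm^{(m)}_\infty\sim\frac{2\pi m}{\rho^2}\,(\sin\rho)^{-2(m-1)}\qquad(m\to\infty).
\]
\end{remark}

\end{document}
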